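# The Cost of a Finite Block Length in Secret Key Agreement for Finite Linear Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples of a finite linear source must be pooled before the one-shot communication complexity of secret key agreement comes close to its asymptotic rate $R_{\rm S}$. We construct a binary source with six users for which generating a key at the secrecy capacity from $n$ samples takes $nR_{\rm S}+\Theta(n/\log^2 n)$ bits of public discussion. A perfect, non-interactive linear scheme attains the upper bound. The lower bound holds for interactive, randomized and nonlinear schemes with any fixed error less than one. For this source, no perfect scheme attains the asymptotic key and discussion rates, and coming within $\tau$ of both takes $2^{\Theta(1/\sqrt\tau)}$ samples. More generally, take any finite system of quadratic matrix equations over $\mathbb F_2$ whose least total rank violation in dimension $n$ is $o(n)$. Up to constant factors, this violation is the excess discussion of optimal perfect schemes for some six-user source.

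## I. Introduction

In secret key agreement, users with correlated observations talk over a public channel to produce a common key about which the conversation reveals nothing. The two-user model is due to Maurer [1] and to Ahlswede and Csiszár [2]. Csiszár and Narayan [3] determined the largest key rate $C_{\rm S}$ for any number of users. Much less is known about the least discussion rate $R_{\rm S}$ that supports this key rate. It was studied by Tyagi [4] for two users and by Mukherjee, Kashyap and Sankarasubramaniam [5] for several. Chan [6] computed it for hypergraphical sources by a linear program.

Building on work of Courtade and Halford [7], Chan, Kashyap, Vippathalla and Zhou [8] considered a single sample of a finite linear source under linear discussion. They showed that the least discussion $r_{\rm S}$ for a longest perfect key is attained by linearly reducing the source and then communicating for omniscience. They suggested that $r_{\rm S}=\lceil R_{\rm S}\rceil$, and that $R_{\rm S}$ should be attained exactly at some finite block length.

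A block of $n$ samples is itself a finite linear source, so it has a one-shot communication complexity $r_{\rm S}^{(n)}$. Our question is: *how can the excess $r_{\rm S}^{(n)}-nR_{\rm S}$ grow with $n$?*

There are good reasons to expect it to be small. With unlimited discussion, $C_{\rm S}$ is attained perfectly at a finite block length [9]. For hypergraphical sources made of uniform bits, so is $R_{\rm S}$, because the program in [6] has a rational optimum. Moreover, the familiar $\sqrt n$ terms in key agreement [10] come from fluctuations of information densities, and for a linear source these densities are constant.

We show that the excess can nevertheless have order $n/\log^2 n$, for a binary source with six users (Corollary 2). Nonlinear operations, interaction, private randomness and a fixed error probability do not change this order. In particular, both suggestions of [8] above fail. The proof has three parts.

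1. For a family of six-user sources, the discussion is governed by how nearly invariant a certain subspace can be made (Theorem 1). The converse extracts this subspace from an arbitrary scheme using the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [11].
2. This subspace problem can express any system of quadratic matrix equations over $\mathbb F_2$, with violations measured by rank (Theorem 2).
3. One explicit system has least violation $\Theta(n/\log^2n)$ (Theorem 3).

Several earlier works are close in spirit or method. Dougherty, Freiling and Zeger [12] found a network whose coding capacity is not attained. Kühne and Yashfe [13] encoded group presentations in approximate subspace arrangements, using a number of subspaces that grows with the presentation. Our source uses the classical encoding of two matrices by five subspaces [14], and invariant complements play a similar role in the repair of storage codes [15]. Our converse begins with a change of measure in the style of Tyagi and Watanabe [16]. Sumset inequalities were used for converses in distributed linear computation by Sun [17], and the theorem of [11] was applied to Reed–Muller codes in [18].

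Superpolynomial lower bounds on the dimension of approximate solutions are known for unitary matrices (Slofstra [19]) and for permutations (see Douglas and Mghirbi [20], who also discuss Houghton's group $H_3$). Those bounds do not cover arbitrary binary matrices in the rank metric, which is what we need. Our equations are a tensor analogue of the relation in $H_3$ [21] by which two shifts commute up to a transposition.

Section II sets up the problem and Section III introduces the sources through an example. Section IV states the results, and Section V lists what remains open. The theorems are proved in the appendix.

## II. Problem formulation

All vector spaces are finite-dimensional over $\mathbb F_2$, and logarithms are to base $2$. A *finite linear source* $\mathsf z_V$ for the users $V=\{1,\dots,m\}$ consists of linear functions $\mathsf z_i$ of one uniformly random vector. A scheme of block length $n$ has the following phases.

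**Private observation:** User $i$ sees its component of $n$ independent samples of $\mathsf z_V$. It may also generate independent private randomness.

**Public discussion:** The users broadcast finitely many messages. The earlier messages determine who speaks next. A message is any function of the speaker's observation, its randomness and the earlier messages. The scheme has *discussion length* $r$, an integer, if the transcript $\mathsf F$ takes at most $2^r$ values.

**Secret key agreement:** User $i$ computes $\mathsf K_i$, in a finite set $K$, from its observation, its randomness and $\mathsf F$. The *key length* is $\log|K|$. Let $\mathsf U$ be uniform on $K$ and independent of $\mathsf F$. For $0\le\varepsilon<1$, we have an *$\varepsilon$-scheme* if the laws of
$$(\mathsf F,\mathsf K_1,\dots,\mathsf K_m)\quad\text{and}\quad(\mathsf F,\mathsf U,\dots,\mathsf U)$$
are within total variation distance $\varepsilon$. A $0$-scheme is called *perfect*.

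A scheme is *linear* if each user sends one linear function of its own observation and randomness. We use three quantities:

- $c_{\rm S}^{(n)}$ is the largest key length of a perfect linear scheme.
- $r_{\rm S}^{(n)}$ is the least discussion length of a perfect linear scheme with that key length.
- $r_{{\rm S},\varepsilon}^{(n)}$ is the least discussion length of any $\varepsilon$-scheme with at least that key length.

The first two are the quantities $c_{\rm S}$ and $r_{\rm S}$ of [8], evaluated on $n$ samples. Clearly $r_{{\rm S},\varepsilon}^{(n)}\le r_{\rm S}^{(n)}$.

The *secrecy capacity* $C_{\rm S}$ is the supremum of $\liminf\frac1n\log|K|$ over sequences of $\varepsilon_n$-schemes with $\varepsilon_n\to0$. The *communication complexity* $R_{\rm S}$ is the infimum of $\limsup r/n$ over the sequences that attain $C_{\rm S}$.

## III. Motivating example

Let $Y$ be a space of dimension $d+e$, let $L\subseteq Y$ be a subspace of dimension $e$, and let $A,B$ be invertible operators on $Y$. Take independent uniform vectors
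$$\mathsf u,\mathsf v\in Y,\qquad \kappa=(\kappa_3,\kappa_4,\kappa_5)\in L^3,\qquad \mathsf g=(\mathsf g_3,\mathsf g_4,\mathsf g_5)\in L^3 .$$
The *source of $(A,B,L)$* has six users. User $6$ observes $\mathsf z_6=\kappa$, and user $i\le5$ observes $\mathsf z_i=(\mathsf y_i,\mathsf g)$, where
$$
\begin{gathered}
\mathsf y_1=\mathsf u,\qquad \mathsf y_2=\mathsf v,\qquad \mathsf y_3=\mathsf u+\mathsf v+\kappa_3,\\
\mathsf y_4=\mathsf u+A\mathsf v+\kappa_4,\qquad \mathsf y_5=\mathsf u+B\mathsf v+\kappa_5 .
\end{gathered}\tag{1}
$$
We keep the same letters for $n$ samples. Thus $\mathsf u,\mathsf v\in Y^n$, and $A,B$ act on each sample.

The first five users already share $\mathsf g$. They can pass it to user $6$ under the mask $\kappa$, provided that the interference from $\mathsf u$ and $\mathsf v$ is cancelled. For a subspace $S\subseteq Y^n$, put
$$S^-:=\{y\in S: Ay\in S,\ By\in S\}.$$
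Suppose that $Y^n=S\oplus L^n$, and let $\pi$ be the projection onto $L^n$ along $S$. Users $1$, $2$ and $i\in\{3,4,5\}$ send, respectively,
$$\pi\mathsf u,\qquad \mathsf v\bmod S^-,\qquad \pi\mathsf y_i+\mathsf g_i .\tag{2}$$
The second message determines $\pi\mathsf v$, $\pi A\mathsf v$ and $\pi B\mathsf v$. The transcript is therefore equivalent to $(\pi\mathsf u,\ \mathsf v\bmod S^-,\ \kappa+\mathsf g)$. It is independent of $\mathsf g$, and it lets user $6$ recover $\mathsf g$. So (2) is a perfect linear scheme with key length $3en$ and discussion length $5en+\dim(S/S^-)$. The best choice of $S$ gives discussion length $5en+\gamma(n)$, where
$$\gamma(n):=\min\{\dim(S/S^-): S\oplus L^n=Y^n\}.\tag{3}$$

For our running example, take $Y=\mathbb F_2^2$, $L=\{0\}\times\mathbb F_2$, and $A=B:(y,y')\mapsto(y',y+y')$. The complements of $L^n$ are the graphs $\{(\xi,X\xi)\}$ of $n\times n$ matrices $X$. The vector $A(\xi,X\xi)$ lies in the graph exactly when $(X^2+X+I)\xi=0$. Hence
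$$\gamma(n)=\min_X\operatorname{rank}(X^2+X+I).$$
An exact solution makes $\mathbb F_2^n$ a vector space over $\mathbb F_4$, so $\gamma(n)$ is $0$ for even $n$ and $1$ for odd $n$. The scheme uses $6$ bits for one sample and $10$ bits for two. We must now decide whether some quite different scheme can avoid the obstruction that $\gamma$ measures.

## IV. Main results

Our first theorem says that every scheme pays a fixed fraction of $\gamma(n)$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0\le\varepsilon<1$ and $\lambda:=\log\frac1{1-\varepsilon}$. Every $\varepsilon$-scheme of block length $n$ for a source of the form (1) satisfies $\log|K|\le 3en+2\lambda$ and*
$$r\ \ge\ 5en+c\,\gamma(n)-3\,(3en-\log|K|)-8\lambda .\tag{4}$$

**Corollary 1.** *For a source of the form (1), $c_{\rm S}^{(n)}=3en=nC_{\rm S}$ for all $n$. If $\gamma(n)=o(n)$, then $R_{\rm S}=5e$ and*
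$$c\,\gamma(n)-8\lambda\ \le\ r_{{\rm S},\varepsilon}^{(n)}-nR_{\rm S}\ \le\ r_{\rm S}^{(n)}-nR_{\rm S}\ \le\ \gamma(n).\tag{5}$$

*Proof.* The theorem is proved in Appendix A. Its bound on $\log|K|$ and the scheme (2) give $c_{\rm S}^{(n)}$ and $C_{\rm S}$. Dividing (4) by $n$ gives $R_{\rm S}\ge5e$, and (2) gives equality when $\gamma(n)=o(n)$. Then (5) follows from (2) and (4). ∎

The running example thus has $R_{\rm S}=5$ and $r_{\rm S}^{(n)}=r_{{\rm S},0}^{(n)}=5n+(n\bmod 2)$.

The polynomial $x^2+x+1$ can be replaced by any quadratic system. Let $f_1,\dots,f_h$ be polynomials over $\mathbb F_2$ of degree at most two in noncommuting variables $x_1,\dots,x_s$. Define the *defect* of the system by
$$\delta(n):=\min_{X_1,\dots,X_s\in\mathbb F_2^{n\times n}}\ \sum_{l=1}^h\operatorname{rank}f_l(X_1,\dots,X_s).$$

**Theorem 2.** *From any such system one can construct $(A,B,L)$ with*
$$c'\,\delta(n)\le\gamma(n)\le\delta(n)\qquad\text{for all }n\ge1,$$
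*where $c'>0$ depends only on the system.*

*Proof.* See Appendix B. ∎

By Corollary 1, every sublinear defect function is, up to constant factors, the excess discussion of optimal perfect schemes for a six-user source. It remains to find one that is nearly linear. Let $P,Q,P',Q'$ be $2\times2$ arrays of variables, indexed by $\{0,1\}$. Consider the $24$ equations in these $16$ variables given by
$$PP'=I,\qquad QQ'=I,\qquad Q_{kl}P_{ij}=P_{il}Q_{kj}\quad(i,j,k,l\in\{0,1\}).\tag{6}$$

**Theorem 3.** *The defect of (6) satisfies*
$$\delta(n)\ge\frac{n}{4(2\log n+3)^2}\quad\text{for all }n\ge1,\qquad\text{and}\qquad \delta(n)=O\!\left(\frac n{\log^2n}\right).$$

**Corollary 2.** *There is an explicit finite linear source over $\mathbb F_2$ with six users, having $c_{\rm S}^{(n)}=nC_{\rm S}$ for all $n$, for which the following hold.*

*(a) For every fixed $\varepsilon\in[0,1)$, both $r_{\rm S}^{(n)}$ and $r_{{\rm S},\varepsilon}^{(n)}$ equal $nR_{\rm S}+\Theta(n/\log^2n)$ as $n\to\infty$.*

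*(b) No perfect scheme, linear or not, has key rate $C_{\rm S}$ and discussion rate $R_{\rm S}$.*

*(c) The least block length of a perfect scheme with key rate at least $C_{\rm S}-\tau$ and discussion rate at most $R_{\rm S}+\tau$ is $2^{\Theta(1/\sqrt\tau)}$ as $\tau\to0$.*

*Proof.* The theorem is proved in Appendix C. Applying Theorem 2 to (6) gives a source with $\gamma(n)=\Theta(n/\log^2n)$ and $\gamma(n)>0$ for all $n$. Parts (a) and (b) follow from (5). For a scheme as in (c), inequality (4) gives $c\gamma(n)\le4\tau n$, so $(2\log n+3)^2\ge cc'/(16\tau)$. Conversely, (2) meets the requirements once $\gamma(n)\le\tau n$, which holds when $\log n$ is a large enough multiple of $1/\sqrt\tau$. ∎

By (4), the lower bound in (a) persists if the key is shortened by $o(n/\log^2n)$ bits. Also, viewing $n$ samples as one source shows that $r_{\rm S}-\lceil R_{\rm S}\rceil$ is unbounded over binary sources with six users.

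## V. Extensions

We determined the order of the excess discussion for one source, but not its leading constant. Nor have we shown that $n/\log^2n$ is the largest possible order. By Theorem 2, any quadratic system with a larger sublinear defect would give slower convergence. A system with defect of order $\sqrt n$ would give a $\sqrt n$ term that owes nothing to random fluctuations.

Our source is not small: the construction gives $\dim Y=14130$. We do not know whether five users suffice. Finally, Corollary 1 shows that linear discussion attains $R_{\rm S}$ for the sources (1) with $\gamma(n)=o(n)$. When $\gamma(n)$ grows linearly, our bounds do not determine $R_{\rm S}$.

## References

[1] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

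[3] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] H. Tyagi, "Common information and secret key capacity," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] M. Mukherjee, N. Kashyap and Y. Sankarasubramaniam, "On the public communication needed to achieve SK capacity in the multiterminal source model," arXiv:1507.02874.

[6] C. Chan, "Secret key agreement for hypergraphical sources with limited total discussion," arXiv:1910.01894.

[7] T. A. Courtade and T. R. Halford, "Coded cooperative data exchange for a secret key," arXiv:1407.0333.

[8] C. Chan, N. Kashyap, P. K. Vippathalla and Q. Zhou, "One-shot perfect secret key agreement for finite linear sources," arXiv:1901.05817.

[9] C. Chan, "Linear perfect secret key agreement," *Proc. IEEE Information Theory Workshop*, 2011.

[10] M. Hayashi, H. Tyagi and S. Watanabe, "Secret key agreement: General capacity and second-order asymptotics," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

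[11] W. T. Gowers, B. Green, F. Manners and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025; arXiv:2311.05762.

[12] R. Dougherty, C. Freiling and K. Zeger, "Unachievability of network coding capacity," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[13] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[14] S. Brenner, "Endomorphism algebras of vector spaces with distinguished sets of subspaces," *J. Algebra*, vol. 6, 1967.

[15] I. Tamo, Z. Wang and J. Bruck, "Access versus bandwidth in codes for storage," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[17] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023.

[18] E. Abbe, C. Sandon, V. Shashkov and M. Viazovska, "Polynomial Freiman-Ruzsa, Reed-Muller codes and Shannon capacity," arXiv:2411.13493.

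[19] W. Slofstra, "A group with at least subexponential hyperlinear profile," arXiv:1806.05267.

[20] S. Douglas and N. Mghirbi, "Amenable groups with nearly exponential sofic profile, and quantum channels that need nearly linear memory," arXiv:2610.04271.

[21] C. H. Houghton, "The first cohomology of a group with permutation module coefficients," *Arch. Math.*, vol. 31, 1978.

## Appendix

### A. Proof of Theorem 1

We use two published results. For random vectors $\mathsf a,\mathsf b$ in a binary vector space, the Ruzsa distance is
$$\mathrm d[\mathsf a;\mathsf b]:=H(\mathsf a'+\mathsf b')-\tfrac12H(\mathsf a)-\tfrac12H(\mathsf b),$$
where $\mathsf a',\mathsf b'$ are independent copies of $\mathsf a,\mathsf b$.

*Entropic Balog–Szemerédi–Gowers lemma* (due to Tao; [11, Lemma A.2]). For jointly distributed $\mathsf a,\mathsf b$ with sum $\mathsf t$,
$$\sum_t\Pr(\mathsf t=t)\,\mathrm d[(\mathsf a|\mathsf t=t);(\mathsf b|\mathsf t=t)]\le3I(\mathsf a;\mathsf b)+2H(\mathsf t)-H(\mathsf a)-H(\mathsf b).\tag{7}$$

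*Polynomial Freiman–Ruzsa theorem* [11, Theorem 1.8]. For any $\mathsf a,\mathsf b$, there is a subspace $S$ whose uniform distribution $\mathsf U_S$ satisfies $\mathrm d[\mathsf a;\mathsf U_S]\le6\,\mathrm d[\mathsf a;\mathsf b]$.

We have $\mathrm d[\mathsf a;\mathsf U_S]=H(\mathsf a\bmod S)+\frac12(\dim S-H(\mathsf a))$ and $H(\mathsf a)\le H(\mathsf a\bmod S)+\dim S$. This subspace therefore satisfies
$$H(\mathsf a\bmod S)\le12\,\mathrm d[\mathsf a;\mathsf b],\qquad \dim S\le H(\mathsf a)+12\,\mathrm d[\mathsf a;\mathsf b].\tag{8}$$

**Step 1: A change of measure.** Let $\mu$ be the law of the $n$ samples. For $w=(f,a)$, consider the event that the transcript is $f$ and every user outputs $a$. Given the observations $z$, this event imposes a separate condition on each user's private randomness. Its conditional probability is thus $\prod_i\phi_{i,w}(z_i)$, with factors in $[0,1]$. Let $p(w)$ be its probability, and let
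$$\mu_w(z):=\mu(z)\prod_i\phi_{i,w}(z_i)\big/p(w)$$
be the posterior law of the observations.

Let $\nu$ be the probability distribution proportional to $\min\{p(f,a),\Pr(\mathsf F=f)/|K|\}$. These minima sum to at least $1-\varepsilon$, so
$$\nu(w)\le2^\lambda p(w),\qquad \nu(f,a)\le2^\lambda\Pr(\mathsf F=f)/|K|.\tag{9}$$
Let $k$ be the conditional entropy of $a$ given $f$ under $\nu$. The second inequality in (9) and the nonnegativity of divergence give
$$k\ge\log|K|-\lambda.\tag{10}$$

From now on, $\mathsf W$ has law $\nu$, and $\mathsf z_V$ has law $\mu_w$ given $\mathsf W=w$. Entropies refer to this joint law unless marked $H_\mu$. The vectors $\mathsf u,\mathsf v,\kappa,\mathsf g$ remain the functions of $\mathsf z_V$ determined by (1). Since $\mu$ is uniform on its support, $\mu_w(z)\le2^{-H_\mu(\mathsf z_V)}/p(w)$. Together with (9) and $H(\mathsf W)\le r+k$, this yields
$$H(\mathsf z_V|\mathsf W)\ge H_\mu(\mathsf z_V)-r-k-\lambda.\tag{11}$$

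Fix a partition $\mathcal P$ of $V$, and let $\tilde\mu$ be the product of the marginals of $\mu$ on its blocks. Run the same scheme on $\tilde\mu$, extending the users' rules arbitrarily where necessary. This defines $\tilde p(w)$ and a posterior $\tilde\mu_w$, which is still a product over the blocks. On the support of $\mu$, the ratio $\mu/\tilde\mu$ is the constant $2^T$, where
$$T:=\sum_{C\in\mathcal P}H_\mu(\mathsf z_C)-H_\mu(\mathsf z_V).$$
Hence $D(\mu_w\|\tilde\mu_w)=T+\log(\tilde p(w)/p(w))$.

Under $\tilde\mu$, the outputs of different blocks are independent given the transcript. So $\tilde p(f,a)=\tilde p(f)\prod_C\tilde p_C(a|f)$, where $\sum_f\tilde p(f)\le1$ and $\sum_a\tilde p_C(a|f)\le1$. Gibbs' inequality, applied to each factor, gives
$$\mathbb E\log\tilde p(\mathsf W)\le-H(\mathsf W)-(|\mathcal P|-1)k.$$
By (9), $-\mathbb E\log p(\mathsf W)\le H(\mathsf W)+\lambda$. Adding these bounds and expanding the divergence from the product law $\tilde\mu_w$, we obtain
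$$
\sum_{C\in\mathcal P}H(\mathsf z_C|\mathsf W)-H(\mathsf z_V|\mathsf W)+\sum_{C\in\mathcal P}\mathbb E\,D(\mu_{\mathsf W,C}\|\tilde\mu_{\mathsf W,C})\ \le\ T-(|\mathcal P|-1)k+\lambda,\tag{12}
$$
where the subscript $C$ denotes a marginal.

**Step 2: Separating user 6.** Put $C=\{1,\dots,5\}$. The source has
$$H_\mu(\mathsf z_i)=(d+4e)n\ \ (i\in C),\qquad H_\mu(\mathsf z_6)=3en,\qquad H_\mu(\mathsf z_C)=H_\mu(\mathsf z_V)=(2d+8e)n.$$
Since $\kappa$ is a function of $\mathsf z_C$, inequality (12) for $\mathcal P=\{C,\{6\}\}$ gives
$$H(\kappa|\mathsf W)+\mathbb E\,D(\mu_{\mathsf W,C}\|\tilde\mu_{\mathsf W,C})\le\sigma:=3en-k+\lambda.\tag{13}$$
Thus $\sigma\ge0$, and (10) gives $\log|K|\le3en+2\lambda$.

Fix $i\in\{1,3\}$. Let $\mathsf y_{-i}$ denote the other four $\mathsf y_j$, and let a bar denote reduction modulo $L^n$. The marginal of $\mu$ on $C$ is invariant under adding any $l\in L^n$ to $\mathsf y_i$ alone. For $i=3$, this amounts to adding $l$ to $\kappa_3$. For $i=1$, it amounts to adding $l$ to each of $\mathsf u,\kappa_3,\kappa_4,\kappa_5$.

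Consequently, under $\tilde\mu_{w,C}$, the law of $\mathsf y_i$ given $(\mathsf g,\bar{\mathsf y}_i,\mathsf y_{-i})$ is proportional to $\phi_{i,w}(\cdot,\mathsf g)$ on the coset $\bar{\mathsf y}_i$. It does not depend on $\mathsf y_{-i}$. The chain rule for divergence therefore gives
$$\mathbb E\,D(\mu_{\mathsf W,C}\|\tilde\mu_{\mathsf W,C})\ge I(\mathsf y_i;\mathsf y_{-i}\,|\,\mathsf g,\bar{\mathsf y}_i,\mathsf W).$$
Also $H(\mathsf y_i|\mathsf y_{-i},\mathsf W)\le H(\kappa|\mathsf W)$, because $\mathsf y_1+\mathsf y_2+\mathsf y_3=\kappa_3$. With (13), these imply
$$H(\mathsf y_i\,|\,\mathsf g,\bar{\mathsf y}_i,\mathsf W)\le\sigma\qquad(i=1,3).\tag{14}$$

**Step 3: Separating all the users.** Put $\mathsf T:=(\mathsf W,\kappa,\mathsf g)$ and
$$h_0:=H(\mathsf g|\mathsf W,\kappa),\qquad h_i:=H(\mathsf y_i|\mathsf T)\ \ (1\le i\le5),\qquad h_*:=H(\mathsf u,\mathsf v|\mathsf T).$$
Then $h_1,\dots,h_5$ are the entropies of $\mathsf u$, $\mathsf v$, $\mathsf u+\mathsf v$, $\mathsf u+A\mathsf v$, $\mathsf u+B\mathsf v$ given $\mathsf T$. With $\Delta:=r-5en$, we have
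$$
\begin{aligned}
h_1,\,h_3&\le dn+\sigma,\\
h_0+h_*&\ge2dn-\Delta-2\lambda,\\
4h_0+\textstyle\sum_{i=1}^5h_i-h_*&\le3dn+5\sigma.
\end{aligned}\tag{15}
$$
The first line follows from (14), since $\bar{\mathsf y}_i$ takes at most $2^{dn}$ values. The second follows from (11) after subtracting $H(\kappa|\mathsf W)\le\sigma$. The third follows from (12) for the partition into singletons, where $T=(3d+15e)n$, together with $H(\mathsf z_i|\mathsf W)\ge h_0+h_i$ for $i\le5$.

Since $A$ and $B$ are invertible, $(\mathsf y_1,\mathsf y_i,\mathsf T)$ determines $(\mathsf u,\mathsf v)$ for each $2\le i\le5$. Hence $I_i:=I(\mathsf y_1;\mathsf y_i|\mathsf T)=h_1+h_i-h_*$. By (15),
$$
\begin{aligned}
\textstyle\sum_{i=2}^5I_i&=\textstyle\sum_{i=1}^5h_i+3h_1-4h_*\\
&\le6dn+8\sigma-h_0-3(h_0+h_*)\\
&\le3\Delta+6\lambda+8\sigma-h_0 .
\end{aligned}
$$
Set $\eta:=\Delta+2\lambda+3\sigma$. The nonnegative numbers $\sigma,h_0,I_2,\dots,I_5$ then sum to at most $3\eta$, so in particular $\eta\ge0$. All implied constants in the rest of this proof are absolute.

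From (15) and $h_*\le h_1+h_3$, we get $h_*=2dn+O(\eta)$ and $h_1,h_3=dn+O(\eta)$. Using $h_i=h_*-h_1+I_i$, we conclude that
$$h_*=2dn+O(\eta),\qquad h_i=dn+O(\eta)\quad(1\le i\le5).\tag{16}$$

**Step 4: Finding a subspace.** Given $(\mathsf T,\mathsf u,\mathsf v)$, draw $\mathsf J$ from the conditional law of $\mathsf u+\mathsf v$ given $(\mathsf T,\mathsf u)$ only. Put $\mathsf T':=(\mathsf T,\mathsf J)$. Then
$$I(\mathsf J;\mathsf u,\mathsf v|\mathsf T)=I(\mathsf J;\mathsf u|\mathsf T)=I_3=O(\eta).$$
Conditioning on $\mathsf T'$ instead of $\mathsf T$ thus lowers the entropy of any function of $(\mathsf u,\mathsf v)$ by at most $O(\eta)$. In particular, (16) still holds given $\mathsf T'$. Moreover, (14) gives $H(\bar{\mathsf u}|\mathsf T)\ge h_1-\sigma$. Therefore
$$H(\mathsf u|\mathsf v,\mathsf T')\ge dn-O(\eta),\qquad H(\bar{\mathsf u}|\mathsf T')\ge dn-O(\eta).\tag{17}$$

The triple $(\mathsf T,\mathsf J,\mathsf u)$ has the same law as $(\mathsf T,\mathsf u+\mathsf v,\mathsf u)$. Apply (7) to $(\mathsf u,\mathsf v)$ for each value of $\mathsf T$. The right side averages to $3I_2+2h_3-h_1-h_2=O(\eta)$. By (8), we can choose a subspace $S\subseteq Y^n$ for each value of $\mathsf T'$ such that, with $\pi$ now the quotient map modulo $S$,
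$$H(\pi\mathsf u|\mathsf T')=O(\eta),\qquad \mathbb E\dim S\le dn+O(\eta).\tag{18}$$

**Step 5: The subspace is nearly an invariant complement.** For $M\in\{I,A,B\}$,
$$
\begin{aligned}
H(\mathsf u+M\mathsf v|\mathsf T')&\ge H(\pi(\mathsf u+M\mathsf v)|\mathsf T')+H(\mathsf u+M\mathsf v\,|\,\pi\mathsf u,\mathsf v,\mathsf T')\\
&\ge H(\pi M\mathsf v|\mathsf T')+H(\mathsf u|\mathsf v,\mathsf T')-2H(\pi\mathsf u|\mathsf T').
\end{aligned}
$$
So $H(\pi M\mathsf v|\mathsf T')=O(\eta)$ by (16)–(18). The three vectors $\pi M\mathsf v$ determine $\mathsf v\bmod S^-$, and hence
$$\mathbb E\dim S^-\ge H(\mathsf v|\mathsf T')-O(\eta)\ge dn-O(\eta).$$
Similarly, $\pi\mathsf u$ determines $\bar{\mathsf u}$ modulo the image $\bar S$ of $S$ in $Y^n/L^n$. So (17) and (18) give $\mathbb E\dim\bar S\ge dn-O(\eta)$. Each of the nonnegative quantities
$$\alpha:=\dim S-\dim\bar S,\qquad\beta:=dn-\dim\bar S,\qquad\zeta:=\dim(S/S^-)$$
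therefore has expectation $O(\eta)$.

For each value of $S$, write $S=S_0\oplus(S\cap L^n)$, and extend $S_0$ to a complement $S_1$ of $L^n$. Then $\dim S_1=\dim S-\alpha+\beta$. The space $S_1^-$ contains $\{y\in S^-:y,Ay,By\in S_0\}$, which has dimension at least $\dim S-\zeta-3\alpha$. Hence $\gamma(n)\le2\alpha+\beta+\zeta$, and taking expectations gives $\gamma(n)=O(\eta)$. Finally, (10) gives
$$\eta\le r-5en+3(3en-\log|K|)+8\lambda,$$
which proves (4). ∎

### B. Proof of Theorem 2

**Construction.** Write $f_l=\sum_wf_{l,w}\,w$, where $w$ runs over the words of length at most two. Let $x_0$ denote the empty word $\varnothing$. Let $Y_1$ have one coordinate for each word of length at most two, let $Y_2$ have one for each word of length at most one, and let $Y_3=\mathbb F_2^h$. Define $T_0,\dots,T_s:Y_1\to Y_2$ and $T_*:Y_1\to Y_3$ by
$$(T_jy)_w:=y_{wx_j},\qquad (T_*y)_l:=\sum_wf_{l,w}\,y_w .$$
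Put $Y_0:=Y_1\oplus Y_2\oplus Y_3$. Let $L_0\subseteq Y_0$ be the subspace on which the $\varnothing$-coordinates of both $Y_1$ and $Y_2$ vanish. Let $R_1,\dots,R_p$ list the three projections onto the summands and the maps $T_0,\dots,T_s,T_*$, all regarded as operators on $Y_0$ by extending them by zero.

Take $b:=2p+3$, $Y:=Y_0^{\oplus b}$ and $L:=L_0^{\oplus b}$. Let $A$ shift the $b$ blocks cyclically. With $E_{i,j}$ the $b\times b$ matrix units, let
$$B:=I+N,\qquad N:=(E_{1,2}+E_{2,3})\otimes I+\sum_{j=1}^pE_{2j+2,\,2j+3}\otimes R_j .$$
Then $N^2=E_{1,3}\otimes I$ and $N^3=0$, so $B$ is invertible.

Let $\Lambda$ be the unital algebra generated by $A$ and $B$. Multiplying $N^2$ on both sides by powers of $A$ shows that $\Lambda$ contains every $E_{i,j}\otimes I$. Multiplying $N$ on both sides by these shows that it contains every $E_{1,1}\otimes R_j$. For $n$ samples, each coordinate above takes values in $\mathbb F_2^n$.

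**Upper bound.** Let $X=(X_1,\dots,X_s)$ attain $\delta(n)$. For $i=1,2$, let $S_i\subseteq Y_i^n$ consist of the vectors $(w(X)\xi)_w$ with $\xi\in\mathbb F_2^n$. Then $S:=(S_1\oplus S_2\oplus0)^{\oplus b}$ is an $A$-invariant complement of $L^n$.

The space $S_1\oplus S_2\oplus0$ is invariant under every $R_j$ except possibly $T_*$, which sends $(w(X)\xi)_w$ to $(f_l(X)\xi)_l$. Since $T_*$ occurs in just one block of $B$,
$$\gamma(n)\le\dim(S/S^-)\le\sum_l\operatorname{rank}f_l(X)=\delta(n).$$

**Lower bound.** Let $S$ attain $\gamma(n)$. If $M$ is a product of $t$ factors from $\{A,B\}$, then $\{y\in S:My\in S\}$ has codimension at most $t\gamma(n)$ in $S$, by induction on $t$. A finite set of such products, independent of $n$, spans $\Lambda$. Hence
$$S^\circ:=\{y:\Lambda y\subseteq S\}$$
has codimension at most $c_1\gamma(n)$ in $S$, where $c_1\ge1$ depends only on the system.

The space $S^\circ$ is $\Lambda$-invariant. It therefore has the form $(S_1\oplus S_2\oplus S_3)^{\oplus b}$ for some subspaces $S_i\subseteq Y_i^n$ with $T_jS_1\subseteq S_2$ and $T_*S_1\subseteq S_3$. As $S^\circ\cap L^n=0$, we have $S_3=0$, and $y\mapsto y_\varnothing$ is injective on both $S_1$ and $S_2$. Since $\dim S=2bn$ and $\dim S_2\le n$, it follows that $\dim S_1\ge n-c_1\gamma(n)$.

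By injectivity on $S_2$, there are matrices $X_i$ with $y_{x_i}=X_iy_\varnothing$ for all $y\in S_2$. For $y\in S_1$, the conditions $T_0y\in S_2$ and $T_jy\in S_2$ give
$$y_{x_j}=X_jy_\varnothing,\qquad y_{x_ix_j}=X_iy_{x_j}=X_iX_jy_\varnothing .$$
Now $T_*y=0$ says that $f_l(X)y_\varnothing=0$ for every $l$. So each $f_l(X)$ has rank at most $c_1\gamma(n)$, and $\delta(n)\le hc_1\gamma(n)$. ∎

### C. Proof of Theorem 3

Let $U=\mathbb F_2^n$, and let $E$ be another space, whose copies we call registers. For an operator $G$ on $U\otimes E$, write $G^{[j]}$ for its action on $U$ and the $j$th register of $U\otimes E\otimes\dots\otimes E$. Let $\Sigma$ exchange the two registers of $U\otimes E\otimes E$. For invertible operators $P,Q$ on $U\otimes E$, define
$$\rho(P,Q):=\frac{\operatorname{rank}\bigl(Q^{[2]}P^{[1]}-\Sigma P^{[2]}Q^{[1]}\bigr)}{n(\dim E)^2}.\tag{19}$$
When $E$ has basis $e_0,e_1$, identify $P$ with its blocks by $P(\xi\otimes e_j)=\sum_iP_{ij}\xi\otimes e_i$, and likewise for $Q$. The block of the operator in (19) from $e_j\otimes e_l$ to $e_i\otimes e_k$ is then $Q_{kl}P_{ij}-P_{il}Q_{kj}$.

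The lower bound rests on two lemmas. The first enlarges the register exponentially at a quadratic cost in $\rho$. The second shows that $\rho$ cannot be small for a large register.

**Lemma 1.** *The operators $\hat P:=P^{[t]}\cdots P^{[1]}$ and $\hat Q:=Q^{[t]}\cdots Q^{[1]}$, with register $E^{\otimes t}$, satisfy $\rho(\hat P,\hat Q)\le t^2\rho(P,Q)$.*

*Proof.* Let $\omega$ be a sequence of $t$ letters $P$ and $t$ letters $Q$. On $U\otimes E^{\otimes2t}$, put
$$M_\omega:=\Pi_\omega\,\omega_{2t}^{[2t]}\cdots\omega_1^{[1]}.$$
Here $\Pi_\omega$ moves the registers labelled $P$ to the first $t$ places and those labelled $Q$ to the last $t$, keeping the order within each group.

Suppose that $\omega'$ arises from $\omega$ by changing $(P,Q)$ to $(Q,P)$ in places $j,j+1$. Then $\Pi_{\omega'}=\Pi_\omega\Sigma_{j,j+1}$, where $\Sigma_{j,j+1}$ exchanges these two registers and commutes with all factors of index greater than $j+1$. So $M_\omega-M_{\omega'}$ equals
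$$Q^{[j+1]}P^{[j]}-\Sigma_{j,j+1}P^{[j+1]}Q^{[j]}$$
multiplied on both sides by invertible operators. Its rank is a fraction $\rho(P,Q)$ of the total dimension.

The sequences $P^tQ^t$ and $Q^tP^t$ are joined by $t^2$ such changes. Their operators $M_\omega$ are the two terms in the definition of $\rho(\hat P,\hat Q)$. ∎

**Lemma 2.** *If $D:=\dim E>4n^2$, then $\rho(P,Q)\ge\frac14$ for all invertible $P,Q$.*

*Proof.* Write $\rho=\rho(P,Q)$. For an operator $\theta$ on $E$, put
$$G_\theta:=P^{-1}(I\otimes\theta)P,\qquad G'_\theta:=QG_\theta Q^{-1}.$$
Let $\theta_1$ denote $\theta$ acting on the first of two registers. For $M=Q^{[2]}P^{[1]}$ and $M'=\Sigma P^{[2]}Q^{[1]}$, we have
$$M^{-1}\theta_1M=G_\theta^{[1]},\qquad M'^{-1}\theta_1M'=(Q^{[1]})^{-1}G_\theta^{[2]}Q^{[1]}.$$
Both $M-M'$ and $M^{-1}-M'^{-1}$ have rank $\rho nD^2$. Conjugating by $Q^{[1]}$ therefore gives
$$\operatorname{rank}\bigl((G'_\theta)^{[1]}-G_\theta^{[2]}\bigr)\le2\rho nD^2.\tag{20}$$

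The two operators in (20) involve different registers. We deduce that $G_\theta$ is approximately described by a subspace of $U\oplus U$. Let $\Gamma_\theta,\Gamma'_\theta\subseteq(U\oplus U)\otimes E$ be the graphs of $G_\theta,G'_\theta$. Each has dimension $nD$. By (20), the graphs of $(G'_\theta)^{[1]}$ and $G_\theta^{[2]}$ meet in a space $\mathcal I$ of dimension at least $(1-2\rho)nD^2$.

Given a subspace of a direct sum of $D$ spaces, define its $i$th *leading space* as the set of $i$th components of its vectors whose first $i-1$ components vanish. The dimensions of the leading spaces sum to the dimension of the subspace.

Decompose along a basis of the first register. Let $H_1,\dots,H_D\subseteq U\oplus U$ be the leading spaces of $\Gamma'_\theta$. The graph of $(G'_\theta)^{[1]}$ is $\Gamma'_\theta\otimes E$, so its leading spaces are $H_i\otimes E$. The graph of $G_\theta^{[2]}$ is a direct sum of $D$ copies of $\Gamma_\theta$, so all its leading spaces equal $\Gamma_\theta$. The $i$th leading space of $\mathcal I$ lies in both. Hence
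$$\sum_i\dim\bigl(\Gamma_\theta\cap(H_i\otimes E)\bigr)\ge(1-2\rho)nD^2,\qquad\sum_i\dim(H_i\otimes E)=nD^2.$$
In the subspace metric $\partial(S,S'):=\dim S+\dim S'-2\dim(S\cap S')$, this says that $\sum_i\partial(\Gamma_\theta,H_i\otimes E)\le4\rho nD^2$. So for every $\theta$ there is a subspace $H(\theta)\subseteq U\oplus U$ with
$$\partial(\Gamma_\theta,H(\theta)\otimes E)\le4\rho nD.$$

Now identify $E$ with the field of order $2^D$, and let $\theta$ range over the $2^D$ multiplication operators. The space $U\oplus U$ has at most $2^{4n^2}<2^D$ subspaces, so $H(\theta)=H(\theta')$ for some $\theta\ne\theta'$. As $G_\theta-G_{\theta'}=G_{\theta-\theta'}$ is invertible, $\Gamma_\theta\cap\Gamma_{\theta'}=0$. The triangle inequality gives $2nD=\partial(\Gamma_\theta,\Gamma_{\theta'})\le8\rho nD$. ∎

**Lower bound.** Take matrices attaining $\delta(n)$. Write $\delta(n)=\delta_P+\delta_Q+\delta_0$ according to the three groups of equations in (6). The $2n\times2n$ matrix $P$ has corank at most $\operatorname{rank}(PP'-I)\le\delta_P$, so a change of rank at most $\delta_P$ makes it invertible. Treat $Q$ in the same way.

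These changes alter each $P^{[j]}$ by rank at most $2\delta_P$, and each $Q^{[j]}$ by rank at most $2\delta_Q$. The resulting invertible pair satisfies
$$\rho(P,Q)\le\frac{\delta_0+4\delta_P+4\delta_Q}{4n}\le\frac{\delta(n)}n .$$
For $t=\lfloor2\log n\rfloor+3$ we have $2^t>4n^2$. Lemmas 1 and 2 then give $t^2\delta(n)/n\ge\frac14$, as required.

**Upper bound.** Fix $t\ge1$. We realize $P$ and $Q$ as two moves of a reversible machine, each of which reads one bit and writes one bit. A state consists of

- two counters $a,b\in\{0,\dots,t-1\}$,
- two buffers, holding $t-a$ and $t-b$ bits, and
- a queue, holding $a+b$ bits.

There are $t^24^t$ states. Move $P$ appends the input bit to the queue, removes and outputs the first bit of the first buffer, and increases $a$ by one. If $a$ reaches $t$, the move then transfers the $t$ oldest bits of the queue to the empty first buffer and resets $a$ to $0$. Move $Q$ does the same with the second buffer and the counter $b$.

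Each move shifts one counter cyclically and, for fixed counters, only rearranges $2t+1$ bits. It is therefore a permutation of the pairs (state, bit). Let $P,Q$ be the corresponding permutation matrices, and let $P',Q'$ be their inverses.

Start from a state with $(a,b)\ne(t-1,t-1)$, and feed in the bits $j$ and then $l$. Compare making move $P$ and then $Q$ with making $Q$ and then $P$. In either order, each move outputs the bit that was initially first in its own buffer. At most one buffer is refilled. In either order, it receives the first $t$ bits of the string formed by the initial queue followed by $j,l$. The final states thus agree as well.

Each of the $16$ matrices $Q_{kl}P_{ij}-P_{il}Q_{kj}$ consequently vanishes on all basis vectors except possibly the $4^t$ states with $a=b=t-1$. So $\delta(t^24^t)\le16\cdot4^t$.

For $n\ge16$, take $t=\lfloor\frac14\log n\rfloor$. Use a direct sum of as many copies of the machine as fit in dimension $n$, and pad with zero matrices. The padding has dimension less than $t^24^t\le t^2\sqrt n$. Therefore
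$$\delta(n)\le\frac{16n}{t^2}+24\,t^2\sqrt n=O\!\left(\frac n{\log^2n}\right).\qquad∎$$
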